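# A ONE-DIMENSIONAL PROOF OF THE ELVER-BOX RECONSTRUCTION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ELVER-Box assigns token credits by fitting a bounded value path to noisy teacher evidence. Its main guarantee (Anonymous, 2026, Theorem 3) bounds the credit error by an optimization term, an initial-value term and an evidence term. The original proof separates the last two by introducing a second quadratic program and comparing the two solutions. We give a simpler proof, with the same hypotheses and constants, that needs no second program. On the line from the true value path to the reconstructed one, the objective is a parabola. Locating its vertex expresses the credit error as a sum of three vectors, one for each term of the theorem. The same identity gives a strictly smaller initial-value coefficient.

## 1 INTRODUCTION

In reinforcement learning with verifiable rewards (RLVR), a whole response earns a single reward, and a training method must divide the credit among its tokens. ELVER-Box (Anonymous, 2026) does this by estimating the success probability after each prefix. It fixes the two ends of this value path and chooses the remaining values by least squares over $[0,1]$. The increments of the fitted path are the token credits.

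The delicate part of the error bound for these credits is the coefficient $\sqrt{1+4b_1^2/\lambda_\star}$ of the initial-value error (see Section 3 for notation). A wrong initial value changes the first credit directly, and it also moves the fitted path. Adding the sizes of these two effects gives only $1+2b_1/\sqrt{\lambda_\star}$. To reach the square root, one must show that their cross term has the favorable sign. The original proof obtains this sign by comparing the optimality conditions of two Box programs, one with the estimated initial value and one with the true value.

We use only the program that is actually solved, and we restrict it to a line. This note makes two contributions:

- We derive an exact three-term identity for the credit error by minimizing a parabola on an interval (Proposition 2).
- We obtain the full theorem by taking norms in this identity (Theorem 3). The cross term is a nonpositive multiple of a square, so its sign needs no separate argument. Keeping it improves the coefficient.

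The proof is self-contained and assumes no result of the source paper.

## 2 RELATED WORK

**Value paths for token credit.** Hindsight credit assignment expresses advantages through outcome-conditioned action probabilities (Harutyunyan et al., 2019). OPPO approximates such evidence with a teacher and accumulates it into running success probabilities (Li et al., 2026). The Box program and the theorem reproved here are due to Anonymous (2026), whose proof is the only earlier one we know. Our well-posedness and contraction arguments are the standard ones also used there, and the projected-gradient method goes back to Goldstein (1964) and Levitin & Polyak (1966). What we replace is the core of that proof, its Proposition 7.

**Error bounds under convex constraints.** Comparing solutions through their optimality conditions is classical for quadratic programs and variational inequalities (Daniel, 1973; Falk, 1974). Reducing constrained least squares to one variable is also a known idea. Chatterjee (2014) characterizes the length of the error by a scalar maximization. Bellec (2018, proof of Proposition 2.1) writes the error as a length times a unit direction and bounds a quadratic in the length. Our scalar inequality is the usual optimality condition tested at the truth, which Anonymous (2026) applies to the auxiliary program to bound the evidence term. The step added here is to write that inequality as an equality with a factor in $[0,1]$ and substitute it into the credit error before taking norms. It then gives the initial-value term too.

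## 3 PRELIMINARIES

### 3.1 VALUE PATHS AND THE BOX PROGRAM

Fix a policy and a response of length $T\ge2$ with reward $R\in\{0,1\}$. Let $V_t$ be the probability of success given the prompt and the first $t-1$ tokens. The true value path is $\boldsymbol V=(V_1,\dots,V_{T+1})$, and the true credit vector $\boldsymbol A$ has entries $A_t=V_{t+1}-V_t$. We use only that $\boldsymbol V\in[0,1]^{T+1}$ and $V_{T+1}=R$. All norms are Euclidean.

The inputs to the method are an estimate $\widehat V_1\in[0,1]$ and an evidence vector $\widehat r\in\mathbb R^T$. For $1\le t\le T$ and $v\in\mathbb R^{T+1}$, set

$$
a_t=\frac1{\sqrt{1+e^{2\widehat r_t}}},\qquad b_t=e^{\widehat r_t}a_t,\qquad \bar e_t(v)=a_tv_{t+1}-b_tv_t .
$$

Thus $a_t,b_t>0$ and $a_t^2+b_t^2=1$. A vector $u\in\mathbb R^{T-1}$ of internal values determines the path $v(u)=(\widehat V_1,u_1,\dots,u_{T-1},R)$, whose vector of increments we denote by $\boldsymbol A(u)$. The Box program is

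$$
\min_{u\in\mathcal B}\ \Phi(u),\qquad \Phi(u)=\tfrac12\|\bar e(v(u))\|^2,\qquad \mathcal B=[0,1]^{T-1}. \tag{1}
$$

Write $g=\nabla\Phi$, $H=\nabla^2\Phi$ and $\lambda_\star=\lambda_{\min}(H)$. The map $\Pi_{\mathcal B}$ clips each coordinate to $[0,1]$.

### 3.2 MATRIX FORM AROUND THE TRUE PATH

Define linear maps $M,D:\mathbb R^{T-1}\to\mathbb R^T$ by

$$
(Mw)_t=a_tw_t-b_tw_{t-1},\qquad (Dw)_t=w_t-w_{t-1},\qquad w_0=w_T=0 .
$$

In particular, $(Mw)_1=a_1w_1$ and $(Dw)_1=w_1$. Let $\boldsymbol e_1$ be the first coordinate vector of $\mathbb R^T$, and put

$$
u^\dagger=(V_2,\dots,V_T)\in\mathcal B,\qquad \delta=\widehat V_1-V_1,\qquad \xi=\bar e(\boldsymbol V).
$$

Since $v(u)-\boldsymbol V=(\delta,\,u-u^\dagger,\,0)$, linearity gives

$$
\bar e(v(u))=M(u-u^\dagger)-(b_1\delta\,\boldsymbol e_1-\xi), \tag{2}
$$

$$
\boldsymbol A(u)-\boldsymbol A=D(u-u^\dagger)-\delta\,\boldsymbol e_1 . \tag{3}
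$$

By equation 2, $H=M^\top M$.

**Proposition 1 (Well-posedness and norm bounds).** *The eigenvalues of $H$ lie in $(0,2]$, and equation 1 has exactly one minimizer $u^\star$. For all $w\in\mathbb R^{T-1}$,*

$$
\|Dw\|\le2\|w\|\le\frac2{\sqrt{\lambda_\star}}\|Mw\|. \tag{4}
$$

Appendix A.1 verifies these routine facts.

## 4 RECONSTRUCTION ERROR ALONG A SEGMENT

### 4.1 AN EXACT ERROR IDENTITY

The segment from $u^\dagger$ to $u^\star$ is feasible, and $\Phi$ is a parabola along it. The minimizer $u^\star$ cannot lie past the vertex, since stepping back would lower $\Phi$. It therefore lies some fraction $\eta$ of the way from $u^\dagger$ to the vertex.

**Proposition 2 (Three-term identity).** *There exist $w\in\mathbb R^{T-1}$ with $\|Mw\|=1$ and $\eta\in[0,1]$ such that, for every $u\in\mathbb R^{T-1}$,*

$$
\boldsymbol A(u)-\boldsymbol A=D(u-u^\star)+\delta\,(c-\boldsymbol e_1)-\eta\langle Mw,\xi\rangle Dw,
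\qquad c:=\eta\,a_1b_1w_1\,Dw. \tag{5}
$$

*Proof.* Since $M$ is injective, we can write $u^\star=u^\dagger+sw$ with $s\ge0$ and $\|Mw\|=1$. By equation 2, for real $x$,

$$
\Phi(u^\dagger+xw)=\tfrac12(x-x_0)^2+\text{const},\qquad x_0=a_1b_1w_1\delta-\langle Mw,\xi\rangle .
$$

The points with $0\le x\le s$ are feasible, and $x=s$ is optimal among them. Hence $s=0$ or $0<s\le x_0$, so $s=\eta x_0$ for some $\eta\in[0,1]$. Substituting $u-u^\dagger=(u-u^\star)+\eta x_0w$ into equation 3 gives equation 5. □

### 4.2 THE FINITE-ITERATION BOUND

**Theorem 3 (Finite-iteration reconstruction error; Anonymous, 2026).** *Let $T\ge2$, $\widehat r\in\mathbb R^T$, $\widehat V_1\in[0,1]$ and $R\in\{0,1\}$. Choose any $u^0\in\mathcal B$, and set $u^{k+1}=\Pi_{\mathcal B}\big(u^k-\frac12g(u^k)\big)$ and $\boldsymbol A^{(k)}=\boldsymbol A(u^k)$. Then for all $k\ge0$,*

$$
\|\boldsymbol A^{(k)}-\boldsymbol A\|\le
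2\Big(1-\frac{\lambda_\star}2\Big)^k\|u^0-u^\star\|
+\sqrt{1+\frac{4b_1^2}{\lambda_\star}}\;|\widehat V_1-V_1|
+\frac2{\sqrt{\lambda_\star}}\,\|\bar e(\boldsymbol V)\|. \tag{6}
$$

Each term of equation 6 bounds the corresponding vector in equation 5. The square root appears because the first coordinate of $c$ is $\eta a_1b_1w_1^2\ge0$. Appendix A.2 gives the three estimates.

### 4.3 SUMMARY: THE TWO PROOFS

Table 1 compares the arguments. The source paper also studies explicit curvature bounds and a Newton solver. Neither proof of Theorem 3 needs those results, so we do not count them.

Table 1: Ingredients of the two proofs of Theorem 3.

| Ingredient | Anonymous (2026) | This note |
|---|---|---|
| Box programs | Two | One |
| Initial-value and evidence terms | Two separate perturbation arguments | Two summands of one identity |
| Use of optimality for these terms | Three variational inequalities, and nonexpansiveness of projection onto $M\mathcal B$ | One parabola on an interval |
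| Sign of the cross term | Sum of two of those inequalities | $w_1^2\ge0$ |
| Norm of $D$ | Spectrum of the Dirichlet Laplacian | Triangle inequality |
| Optimization term | Contraction | The same contraction |

## 5 CONCLUSION

The ELVER-Box error bound follows from the standard projected-gradient contraction and from optimality along a single segment. On that segment the initial-value error and the evidence residual enter the vertex of a parabola additively. This separates their effects without an auxiliary program and recovers every constant of the original theorem.

## A REMAINING PROOFS

### A.1 Well-posedness and norm bounds

*Proof of Proposition 1.* The first $T-1$ rows of $M$ form a triangular matrix with positive diagonal entries $a_t$, so $H=M^\top M$ is positive definite. Thus $\Phi$ is continuous and strictly convex, and it has exactly one minimizer on the compact convex set $\mathcal B$.

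By Cauchy–Schwarz, $(Mw)_t^2\le w_t^2+w_{t-1}^2$. Summing over $t$ gives $H\preceq2I$. Finally, equation 4 follows from $Dw=(w,0)-(0,w)$ and $\|Mw\|^2\ge\lambda_\star\|w\|^2$. □

### A.2 Bounding the three terms

*Proof of Theorem 3.* Take $u=u^k$ in equation 5. By the triangle inequality, it suffices to bound each of the three vectors. Since $\|Mw\|=1$, equation 4 gives $\|Dw\|\le2/\sqrt{\lambda_\star}$.

**Optimization term.** Optimality in coordinate $i$ forces $u_i^\star=0$ if $g_i(u^\star)>0$, and $u_i^\star=1$ if $g_i(u^\star)<0$. So the iteration fixes $u^\star$. Clipping does not increase distances, and the eigenvalues of $I-H/2$ lie in $[0,1-\lambda_\star/2]$. Hence

$$
\|u^{k+1}-u^\star\|\le\|(I-H/2)(u^k-u^\star)\|\le(1-\lambda_\star/2)\|u^k-u^\star\|.
$$

Induction and equation 4 give $\|D(u^k-u^\star)\|\le2(1-\lambda_\star/2)^k\|u^0-u^\star\|$.

**Initial-value term.** We have $|a_1w_1|=|(Mw)_1|\le1$, so $\|c\|\le2b_1/\sqrt{\lambda_\star}$. Therefore

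$$
\|c-\boldsymbol e_1\|^2=1+\|c\|^2-2\eta a_1b_1w_1^2\le1+\frac{4b_1^2}{\lambda_\star}. \tag{7}
$$

**Evidence term.** By Cauchy–Schwarz, $\|\eta\langle Mw,\xi\rangle Dw\|\le2\|\xi\|/\sqrt{\lambda_\star}$. □

### A.3 A smaller initial-value coefficient

The term discarded in equation 7 can be kept. Put $p=\eta a_1^2w_1^2\in[0,1]$. Since $\eta^2\le\eta$, we have $\|c\|^2\le4b_1^2p/\lambda_\star$. Also $\eta a_1b_1w_1^2=e^{\widehat r_1}p$. It follows that

$$
\|c-\boldsymbol e_1\|^2\le1+p\Big(\frac{4b_1^2}{\lambda_\star}-2e^{\widehat r_1}\Big).
$$

So Theorem 3 remains true with the coefficient of $|\widehat V_1-V_1|$ replaced by

$$
\sqrt{1+\max\Big\{0,\ \frac{4b_1^2}{\lambda_\star}-2e^{\widehat r_1}\Big\}},
$$

which is strictly smaller than the original for every $\widehat r\in\mathbb R^T$.
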